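\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb R}
\newcommand{\binary}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\mm}{\mathfrak m}
\newcommand{\etao}{\eta_{\mathrm o}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{\LARGE\bf Small Libraries of Integer Solutions for Hybrid Model Predictive Control: An $\varepsilon$-Net Theorem from Betti Numbers}
\author{Claude}
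\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A library for a multiparametric mixed-integer program is a list of integer solutions, at least one of which is feasible at each parameter. We determine how small a library can be. Suppose that the constraints are convex and that a random integer solution is feasible with probability at least $\rho$ at each point of a $p$-dimensional simplex. Then $\cO(p\rho^{-1}\log(2/\rho))$ independent draws form a library with high probability. The bound does not depend on the overlap of the feasible sets, on their description or on the number of integer variables, and it is optimal up to an absolute constant for every $p\ge2$. It follows from a counting theorem for arbitrary closed sets, in which the Vapnik--Chervonenkis dimension is replaced by Betti numbers that involve at most $p$ sets at a time. The result therefore extends to nonconvex constraints. In the convex case we also compute a nearly smallest library, using a number of mixed-integer solves that is polynomial in its size and in the number of integer variables.
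\end{abstract}

\section{Introduction}

In hybrid model predictive control (MPC), each control input comes from a mixed-integer nonlinear program (MINLP) whose parameter $\theta\in\reals^p$ is the current state \cite{BM}. The binary vector $\delta\in\{0,1\}^m$, called the commutation, encodes the switching decisions. Once it is fixed, the remaining problem is often convex. The main obstacle to a real-time guarantee is thus the search for a feasible commutation among $2^m$ candidates.

Malyuta, A\c{c}{\i}kme\c{s}e, Cacan and Bayard \cite{MACB} move this search off-line. They bisect a parameter polytope $\Theta$ until each cell admits a single feasible commutation, with the stated aim of not exploring every commutation. Their bound is $2^{\cO(p^2\log(1/\kappa))}$ cells and MINLP solves, where $\kappa>0$ measures the overlap of the fixed-commutation feasible sets. The suboptimal version \cite{MA} relies on a similar quantity. Learning methods instead collect commutations at sampled states \cite{BS,ZM}, which gives no guarantee at all states. Each of these approaches produces a list of commutations, as does finite adaptability in robust optimization \cite{BC,KMM}. We call such a list a library if it contains a feasible commutation for every $\theta\in\Theta$, and we ask what determines the smallest library size $k^*$.

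There is one evident obstruction. If the state can be distributed so that no commutation is feasible with probability above $\rho$, then $k^*\ge1/\rho$. Let $\rho$ be the least such value. The known converses need extra structure. The greedy bound \cite{Lov} on a $\kappa$-net gives $k^*=\cO(p\rho^{-1}\log(1/\kappa))$, which says nothing without overlap. The $\varepsilon$-net theorem \cite{HW,KPW} gives $\cO(v\rho^{-1}\log(1/\rho))$, where $v$ is a Vapnik--Chervonenkis (VC) dimension. However, $v$ is unbounded already for convex polygons in the plane, and so is the union complexity used in \cite{CV}.

Our main contribution is that this obstruction is essentially the only one. For arbitrary closed convex feasible sets in a simplex,
\begin{equation}\label{eq:main}
\frac1\rho\le k^*\le\cO\Big(\frac p\rho\log\frac2\rho\Big),
\end{equation}
and the upper bound is attained for every $p\ge2$. Convexity enters only through topology. We prove that $k$ closed sets have at most $b(9k/p)^p$ inclusion-minimal membership patterns, where $b$ bounds certain Betti numbers determined by at most $p$ sets at a time. The total number of patterns can still be $2^k$. Our second contribution is an algorithm for the convex case that attains (\ref{eq:main}) with $\cO(mp\,k^{*2}\log(2k^*))$ MINLP solves, whatever the overlap.

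The closest earlier counts concern the holes of a single union, either of convex sets \cite{Kov} or through Mayer--Vietoris inequalities \cite{Basu}. Minimal patterns correspond to holes in the unions of different subfamilies, of which there are $2^k$, so those bounds do not apply. Topological hypotheses are also known to give Helly and piercing theorems \cite{AKMM,GPPTW}, and have been linked to Castelnuovo--Mumford regularity in that setting \cite{KM}. We use regularity for the covering problem. To our knowledge (\ref{eq:main}) is new even for convex sets in the plane.

Section~\ref{sec:form} gives the definitions and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:prop} proves the counting theorem, the library bound and the complexity of the algorithm. Section~\ref{sec:ex} constructs matching examples. Sections~\ref{sec:fut} and~\ref{sec:con} discuss what remains open and conclude.

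\section{Problem Formulation}\label{sec:form}

We write $\binary\triangleq\{0,1\}$, and $i:j$ for the integers from $i$ to $j$. Norms and distances are Euclidean. Homology and cohomology are singular with real coefficients, and a tilde marks the reduced groups. Constants in $\cO(\cdot)$ are absolute unless $p$ is said to be fixed.

Consider the multiparametric MINLP
\begin{equation}\tag{P$_\theta$}\label{eq:P}
\begin{aligned}
\min_{x\in\reals^n,\ \delta\in\binary^m}\ &f(\theta,x,\delta)\\
\text{s.t. }&g(\theta,x,\delta)=0,\quad h(\theta,x,\delta)\in\mathcal K,
\end{aligned}
\end{equation}
where $\mathcal K$ is a closed convex cone. In the \emph{convex case}, which is the setting of \cite{MACB}, $g$ and $h$ are affine in $(\theta,x)$ and depend arbitrarily on $\delta$. In the general case they are arbitrary functions.

Let $\Theta\subset\reals^p$, $p\ge1$, be a full-dimensional polytope, scaled to lie in the unit ball. Fix a triangulation of $\Theta$ with $\etao$ full-dimensional simplices. Let $\cC_\delta$ be the set of $\theta\in\Theta$ at which the constraints can be met with commutation $\delta$. In the convex case $\cC_\delta$ is a projection of a convex set and hence is convex.

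\begin{assumption}\label{as:closed}
The sets $\cC_\delta$ are closed and their union is $\Theta$.
\end{assumption}

This assumption is in force throughout. Closedness holds, for instance, when $g,h$ are continuous and the constraints bound $x$.

\begin{definition}
A library is a list of commutations whose sets $\cC_\delta$ cover $\Theta$. The smallest length of a library is $k^*$.
\end{definition}

In the convex case, a library of length $k$ takes $km$ bits to store and reduces the on-line feasibility problem to $k$ independent convex programs. Its sets can also be shrunk to polytopes that still cover $\Theta$ \cite{Hof}, which gives a static feasible commutation map.

\begin{definition}
The pattern of $\theta\in\Theta$ in a list $\delta_1,\dots,\delta_k$ is $\{i:\theta\in\cC_{\delta_i}\}$. A pattern is minimal if no point of $\Theta$ has a pattern strictly contained in it.
\end{definition}

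\begin{definition}
For a distribution $\nu$ on $\binary^m$, let $\nu[\theta]\triangleq\nu(\{\delta:\theta\in\cC_\delta\})$. The redundancy is
\begin{equation}\label{eq:rho}
\rho\triangleq\max_\nu\min_{\theta\in\Theta}\nu[\theta]=\min_\mu\max_{\delta\in\binary^m}\mu(\cC_\delta),
\end{equation}
where $\mu$ ranges over distributions on $\Theta$.
\end{definition}

There are finitely many patterns, so the equality in (\ref{eq:rho}) is linear programming duality, and $1/\rho$ is the fractional covering number. The uniform distribution on a smallest library shows that $k^*\ge1/\rho$.

\begin{definition}\label{def:betti}
A number $b\ge1$ is a Betti bound if, for all $j\in1:p$ and all distinct $\delta_1,\dots,\delta_j$,
\[
\dim\widetilde H^{j-1}\big(\inte\Theta\setminus(\cC_{\delta_1}\cap\dots\cap\cC_{\delta_j})\big)\le b.
\]
\end{definition}

For $p=2$, by Alexander duality, it is enough that each set $\inte\Theta\setminus\cC_\delta$ and each intersection of two feasible sets has at most $b$ connected components. The boundaries of the sets may cross arbitrarily often.

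\section{Commutation Library Computation}\label{sec:alg}

If a distribution $\nu$ that nearly attains (\ref{eq:rho}) is known, Theorem~\ref{th:net} will show that it suffices to sample from it. Computing such a distribution directly means solving a linear program with $2^m$ variables. This section gives an algorithm for the convex case that needs neither $\nu$ nor $\rho$. It uses the reweighting scheme of \cite{Cla,BG}: draw a list, find a parameter that it misses, and double the weight of every commutation that is feasible there.

That scheme needs the missed parameter to have small weight. With bounded VC dimension any missed parameter will do, but here it must be selected with care. Fix a tolerance $\lambda>0$ and define the strictly convex functions
\[
\phi_\delta(\theta)\triangleq\dist(\theta,\cC_\delta)+\lambda\|\theta\|^2,
\]
where the distance to an empty set is taken to be $3$. Let $\cG$ be a face of the triangulation, of any dimension, and let $\cF$ be a nonempty set of at most $p+1$ commutations. Their \emph{candidate} is the unique solution of the convex program
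\begin{equation}\label{eq:cand}
\theta(\cG,\cF)\triangleq\arg\min_{\theta\in\cG}\ \max_{\delta\in\cF}\phi_\delta(\theta).
\end{equation}
Candidates play the role of basic solutions in reverse convex programming \cite{HJ}.

\begin{lemma}\label{lem:cand}
Suppose that some point of $\Theta$ is farther than $\lambda$ from $\cC_\delta$ for every $\delta$ in a nonempty list $\cL$. Then some candidate $\theta(\cG,\cF)$ with $\cF\subseteq\cL$ lies in none of these sets.
\end{lemma}
\begin{proof}
Let $\bar\theta$ maximize $\psi\triangleq\min_{\delta\in\cL}\phi_\delta$ over $\Theta$. Since $\psi(\bar\theta)>\lambda\ge\lambda\|\bar\theta\|^2$, the point $\bar\theta$ lies in none of the sets. Let $\cG$ be the face with $\bar\theta$ in its relative interior, and let $\mathcal W$ be its direction space. For each $\delta\in\cL$ with $\phi_\delta(\bar\theta)=\psi(\bar\theta)$, let $a_\delta$ be the projection onto $\mathcal W$ of a subgradient of $\phi_\delta$ at $\bar\theta$.

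The convex hull of the $a_\delta$ contains $0$. Otherwise some direction in $\mathcal W$ would have a positive inner product with all of them, and a short step along it would increase $\psi$. By Carath\'eodory's theorem, $\sum_{\delta\in\cF}\alpha_\delta a_\delta=0$ for a convex combination with $|\cF|\le p+1$. For every $\theta\in\cG$,
\[
\max_{\delta\in\cF}\phi_\delta(\theta)\ge\sum_{\delta\in\cF}\alpha_\delta\phi_\delta(\theta)\ge\psi(\bar\theta)=\max_{\delta\in\cF}\phi_\delta(\bar\theta).
\]
Hence $\bar\theta=\theta(\cG,\cF)$.
\end{proof}

The $2^m$ weights are kept implicit, as in exact learning with an NP oracle \cite{BCGKT}. Given the missed parameters $\theta_1,\dots,\theta_t$, let
\[
\mathcal S_t\triangleq\{(\delta,z)\in\binary^{m+t}:\ z_i=1\Rightarrow\theta_i\in\cC_\delta\}.
\]
A commutation that is feasible at exactly $j$ of these parameters occurs in $2^j$ elements of $\mathcal S_t$. Let $\chi$ be a uniformly random affine map $\binary^{m+t}\to\binary^{m+t+1}$ over the field with two elements, and read its values as binary integers. One \emph{draw} returns the $\delta$ part of the solution of the MINLP
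\begin{equation}\tag{S$_t$}\label{eq:S}
\begin{aligned}
\min_{\delta,z,x_1,\dots,x_t}\ &\chi(\delta,z)\\
\text{s.t. }&z_i\,g(\theta_i,x_i,\delta)=0,&&i\in1:t,\\
&z_i\,h(\theta_i,x_i,\delta)\in\mathcal K,&&i\in1:t,
\end{aligned}
\end{equation}
with ties broken by a fixed rule. This problem again fits the convex template, with commutation $(\delta,z)$. The following estimate is a standard property of pairwise independent hashing \cite{BCFM}.

\begin{lemma}\label{lem:hash}
Each element of $\mathcal S_t$ is the unique minimizer of $\chi$ over $\mathcal S_t$ with probability at least $1/(8|\mathcal S_t|)$.
\end{lemma}
\begin{proof}
Let $Z=|\mathcal S_t|$ and $Q=2^{m+t+1}\ge2Z$. The values of $\chi$ are pairwise independent and uniform on $0:Q-1$. A given element has a value $v$ with $v+1\le Q/(2Z)$ with probability $\lfloor Q/(2Z)\rfloor/Q\ge1/(4Z)$. Given such a $v$, another element has value at most $v$ with probability at most $Z(v+1)/Q\le1/2$.
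\end{proof}

For a guess $K\ge1$ of $1/\rho$, let $s(K)$ be the least integer $s\ge p+1$ with
\begin{equation}\label{eq:sK}
\etao\Big(\frac{2es}{p+1}\Big)^{p+1}\exp\Big(-\frac{s-p-1}{32K}\Big)\le\frac1{4K}.
\end{equation}
The elementary inequality
\begin{equation}\label{eq:log}
\ln v\le av+\ln(1/a)\qquad(a,v>0),
\end{equation}
with $v=2es/(p+1)$ and $a=1/(128eK)$, gives $s(K)=\cO(K(p\ln(2K)+\ln\etao))$. Algorithm~\ref{alg} combines these parts. Its inputs are $\lambda$ and an integer confidence parameter $u\ge1$.

\begin{algorithm}
\caption{Library computation in the convex case.}\label{alg}
\begin{algorithmic}[1]
\For{$K=1,2,4,\dots$}
\State Discard all stored parameters $\theta_i$
\For{$t=0:4K(m+u)-1$}
\State $\cL\gets s(K)$ independent draws from (\ref{eq:S})
\If{a candidate (\ref{eq:cand}) with $\cF\subseteq\cL$ lies outside $\bigcup_{\delta\in\cL}\cC_\delta$}
\State $\theta_{t+1}\gets$ any such candidate
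\Else
\State \Return $\cL$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Properties}\label{sec:prop}

\subsection{Number of Minimal Patterns}

The central result is Theorem~\ref{th:count}, which takes the place of the Sauer--Shelah lemma. Its proof turns each minimal pattern into a submodule of a graded module whose size is controlled by Betti numbers.

Let $S=\reals[y_1,\dots,y_k]$ with its usual grading, and let $\mm=(y_1,\dots,y_k)$. For a finitely generated graded $S$-module $M$, let $M_j$ be its part of degree $j$. Let $\Gamma(M)$ be the submodule of elements annihilated by a power of $\mm$. It is the largest graded submodule of finite dimension over $\reals$. The module $M$ is \emph{$p$-regular} if, for every $i\ge0$, $\mathrm{Tor}^S_i(M,\reals)$ vanishes in degrees above $p+i$. We use two standard facts about a $p$-regular $M$ \cite[Chapter~4]{Eis}:
\begin{itemize}
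\item[(R1)] $\Gamma(M)$ vanishes in degrees above $p$, and $M/\Gamma(M)$ is $p$-regular.
\item[(R2)] If a linear form $\ell\ne0$ is a nonzerodivisor on $M$, then $M/\ell M$ is $p$-regular over the polynomial ring $S/(\ell)$.
\end{itemize}
Call a graded module \emph{linear} if, up to a degree shift, it is $S/P$ for an ideal $P\ne\mm$ generated by linear forms. Such a module is a polynomial ring in at least one variable, so its $\Gamma$ is zero. The next lemma is a version of the known bounds on arithmetic degree in terms of regularity \cite{BayM,MVY}.

\begin{lemma}\label{lem:alg}
If a $p$-regular module $M$ contains a direct sum of $t$ linear graded submodules, then $t\le\dim M_p$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ there are no linear modules. For $k\ge1$, the direct sum meets $\Gamma(M)$ trivially, so by (R1) we may assume $\Gamma(M)=0$. Write the sum as $N'\oplus N''$, where $N'$ collects the $t'$ summands that are polynomial rings in one variable and $N''$ collects the other $t''$.

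Let $E\subseteq M$ be the preimage of $\Gamma(M/N')$. Then $\Gamma(M/E)=0$, and $\dim E_j=t'$ for all large $j$. Since $\reals$ is infinite, there is a linear form $\ell\ne0$ outside all associated primes, other than $\mm$, of $M$, $M/E$ and $M/N''$. It is a nonzerodivisor on $M$ and on $M/E$, and its kernel on $M/N''$ has finite dimension. Put $\bar M=M/\ell M$, which is $p$-regular by (R2).

Since $\ell$ is a nonzerodivisor on $M/E$, the module $E/\ell E$ embeds in $\bar M$. Since $\ell$ is injective on $E$, we have $\sum_{i\le j}\dim(E/\ell E)_i=\dim E_j=t'$ for large $j$. Therefore $\dim\Gamma(\bar M)\ge t'$.

Next, $N''/\ell N''$ is a direct sum of $t''$ linear modules over $S/(\ell)$. By the snake lemma, the kernel of its map to $\bar M$ is an image of the kernel of $\ell$ on $M/N''$. It has finite dimension and so is zero. Hence $N''/\ell N''$ embeds in $\bar M$, and then in $\bar M/\Gamma(\bar M)$. Induction gives $t''\le\dim(\bar M/\Gamma(\bar M))_p$. Finally, by (R1),
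\begin{align*}
\dim M_p&=\sum_{j\le p}\dim\bar M_j\\
&\ge\dim\Gamma(\bar M)+\dim(\bar M/\Gamma(\bar M))_p\ge t'+t''.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:count}
Let $b$ be a Betti bound. A list of $k\ge1$ commutations has at most $b\binom{2k+p-1}{p}$ minimal patterns. For $k\ge p$ this is at most $b(9k/p)^p$.
\end{theorem}
\begin{proof}
Repetitions do not change the count, so let the commutations be distinct and call their sets $\cC_1,\dots,\cC_k$. Put $\cX=\inte\Theta$ and $\cU_i=\cX\setminus\cC_i$. For $F\subseteq1:k$ define the open sets
\[
\cU^F=\bigcup_{i\in F}\cU_i,\qquad\cU_F=\cX\cap\bigcap_{i\in F}\cU_i.
\]
By closedness, the pattern of any point near $\theta$ is contained in that of $\theta$. The minimal patterns are therefore the complements of the maximal sets $F$ with $\cU_F\ne\emptyset$. If $F=\emptyset$ is maximal, there is one minimal pattern and we are done. Assume otherwise.

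\emph{Step 1: a complex of free modules.} The \emph{type} of a singular simplex in $\cX$ is the set of $i$ such that its image meets $\cC_i$. Let $V^j_\tau$ be the space of $j$-cochains on $\cX$ supported on simplices of type $\tau$, and put
\[
A^j_F=\bigoplus_{\tau\supseteq F}V^j_\tau.
\]
These are the cochains that vanish on every simplex contained in some $\cU_i$ with $i\in F$. They form a complex under the coboundary $\mathrm d$. By the theorem on small simplices \cite[Proposition~2.21]{Hat}, its cohomology is $H^j(\cX,\cU^F)$. Note that $A^j_F\subseteq A^j_{F'}$ when $F'\subseteq F$.

Using formal symbols $e_F$, define for each integer $r$
\[
\bar T_r=\bigoplus_F A_F^{|F|-r}e_F,\qquad T_r=S\otimes\bar T_r,
\]
where $ae_F$ has degree $|F|$. For $F=\{i_1<i_2<\cdots\}$ define $S$-linear maps by
\begin{align*}
D'(ae_F)&=\sum_l(-1)^{l-1}y_{i_l}\,a\,e_{F\setminus\{i_l\}},\\
D''(ae_F)&=(-1)^{|F|}(\mathrm da)\,e_F.
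\end{align*}
Both map $T_r$ to $T_{r-1}$, preserve degrees and square to zero, and they anticommute. Thus $T$ is a complex of graded free modules, possibly of infinite rank, with differential $D=D'+D''$.

\emph{Step 2: the homology of $T$.} Fix the cochain degree $j$. The $D'$-complex is the sum over $\tau$ of $V^j_\tau$ tensored with the Koszul complex of $(y_i)_{i\in\tau}$. Its only homology is at $F=\emptyset$ and equals
\[
\bigoplus_\tau V^j_\tau\otimes S/(y_i:i\in\tau).
\]
Here the coefficient space of a monomial $y^\alpha$ with support $F$ is the sum of the $V^j_\tau$ with $\tau\cap F=\emptyset$. This is the space of $j$-cochains on $\cU_F$. Since $0\le|F|\le k$, the double complex has finitely many terms on each diagonal, and so
\[
H_r(T)=\bigoplus_\alpha H^{-r}(\cU_{\operatorname{supp}\alpha})\,y^\alpha,
\]
where the variables act by restriction. In particular $H_r(T)=0$ for $r>0$.

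Let $F$ be maximal with $\cU_F\ne\emptyset$. The constant function $1$ on $\cU_F$, multiplied by $\prod_{i\in F}y_i$, generates a submodule of $H_0(T)$. Up to a shift this submodule is $S/(y_i:i\notin F)$, which is linear because $F\ne\emptyset$. It involves only monomials with support exactly $F$. Hence $H_0(T)$ contains a direct sum of linear submodules, one for each minimal pattern.

\emph{Step 3: a small model of $T$.} Choose graded decompositions of vector spaces
\[
\bar T_r=D''(L_{r+1})\oplus W_r\oplus L_r,
\]
in which the first two summands form the kernel of $D''$. Then $D''$ is injective on each $L_r$, and
\begin{equation}\label{eq:W}
W_r\cong\bigoplus_F H^{|F|-r}(\cX,\cU^F),
\end{equation}
with the summand for $F$ in degree $|F|$. Consider the $S$-linear endomorphism of $T_r$ that fixes $W_r\oplus L_r$ and sends $D''v$ to $Dv$ for $v\in L_{r+1}$. It differs from the identity by a map that strictly lowers $|F|$. That map is nilpotent, so the endomorphism is invertible. Consequently $D$ is injective on $S\otimes L_{r+1}$ and
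\[
T_r=D(S\otimes L_{r+1})\oplus(S\otimes W_r)\oplus(S\otimes L_r).
\]
The first and third summands form an exact subcomplex. The quotient complex has terms $S\otimes W_r$ and the same homology as $T$.

\emph{Step 4: counting.} Let $M$ be the cokernel of $S\otimes W_1\to S\otimes W_0$. It contains $H_0(T)$. By Step~2, the terms $S\otimes W_r$ with $r\ge0$ form a free resolution of $M$.

Open subsets of $\reals^p$ have no cohomology in degrees $p$ and above \cite[Proposition~3.29]{Hat}. Hence $H^j(\cX,\cU^F)=0$ for $j>p$, and by (\ref{eq:W}) the space $W_r$ lies in degrees at most $p+r$. Since $\cX$ is contractible, the summand of $W_0$ for $F\ne\emptyset$ is $\widetilde H^{|F|-1}(\cU^F)$, which has dimension at most $b$ by Definition~\ref{def:betti}. The summand for $F=\emptyset$ has dimension $1$. Thus $M$ is finitely generated and $p$-regular.

By Lemma~\ref{lem:alg}, the number of minimal patterns is at most
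\[
\dim M_p\le b\sum_{j=0}^p\binom kj\dim S_{p-j}\le b\binom{2k+p-1}{p}.
\]
The last inequality holds because the sum counts some of the monomials of degree $p$ in $2k$ variables. For $k\ge p$ the binomial coefficient is at most $(3ek/p)^p\le(9k/p)^p$.
\end{proof}

\begin{corollary}\label{cor:convex}
In the convex case, the conclusion of Theorem~\ref{th:count} holds with $b=2^p\etao$.
\end{corollary}
\begin{proof}
Each minimal pattern of $\Theta$ is a minimal pattern of one of the $\etao$ simplices, so we may assume that $\Theta$ is a simplex. Choose a point for each minimal pattern. Using separating halfspaces, enlarge each nonempty set of the list to a polytope in $\Theta$ that gains none of the chosen points. Patterns can only grow and the chosen points keep theirs, so the minimal patterns are unchanged.

Let $\cC$ be the intersection of $j\in1:p$ of these polytopes. If it is empty, then $\inte\Theta\setminus\cC$ is contractible. Otherwise let $\mathcal E$ be the complement of $\inte\Theta$ in the sphere $\reals^p\cup\{\infty\}$. Both $\cC$ and $\mathcal E$ are contractible, so Alexander duality and the Mayer--Vietoris sequence give
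\begin{align*}
\dim\widetilde H^{j-1}(\inte\Theta\setminus\cC)&=\dim\widetilde H_{p-j}(\cC\cup\mathcal E)\\
&=\dim\widetilde H_{p-j-1}(\cC\cap\partial\Theta),
\end{align*}
where $\widetilde H_{-1}(\emptyset)=\reals$. The set $\cC\cap\partial\Theta$ is a union of $p+1$ polytopes, one in each facet. By the nerve theorem the last dimension is at most $\binom{p+1}{p-j}\le2^p$. The proof of Theorem~\ref{th:count} uses only the sets of the list, so it applies with $b=2^p$.
\end{proof}

\subsection{Library Size}

From now on, $b$ is either a Betti bound or, in the convex case, $2^p\etao$. The usual double sampling proof of the $\varepsilon$-net theorem needs a count of all patterns, which is not available. Repeated halving, familiar from discrepancy theory \cite{MWW}, needs only the minimal ones.

\begin{theorem}\label{th:net}
There is an absolute constant $c$ with the following property. Suppose that $\nu[\theta]\ge\varepsilon>0$ for all $\theta\in\Theta$, that $0<\beta<1$, and that
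\begin{equation}\label{eq:s}
s\ge\frac c\varepsilon\Big(p\ln\frac2\varepsilon+\ln\frac b\beta\Big).
\end{equation}
Draw $s$ commutations independently from $\nu$. With probability at least $1-\beta$, every $\theta\in\Theta$ is feasible for at least $\varepsilon s/4$ of them.
\end{theorem}
\begin{proof}
We may assume $s\ge p$. Extend the draws to an infinite sequence. Let $\gamma_k$ be the smallest pattern size in the first $k$ draws, divided by $k$. Since $\binary^m$ is finite, the law of large numbers gives $\gamma_k\to\min_\theta\nu[\theta]\ge\varepsilon$ almost surely.

By exchangeability, we may regard the first $k$ draws as a uniformly random half of the first $2k$. Fix those $2k$ draws and one of their minimal patterns. The number $Y$ of its elements in the random half is hypergeometric, with mean $\bar Y\ge k\gamma_{2k}$. For $t>0$, the Chernoff bound \cite[Theorem~2.10]{JLR} gives $Y\ge\bar Y-\sqrt{2t\bar Y}$ except with probability $e^{-t}$. This inequality implies $\sqrt Y\ge\sqrt{\bar Y}-\sqrt{2t}$. Every pattern contains a minimal one. By Theorem~\ref{th:count} or Corollary~\ref{cor:convex}, for $k\ge p$ we therefore have
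\begin{equation}\label{eq:half}
\sqrt{\gamma_k}\ge\sqrt{\gamma_{2k}}-\sqrt{2t/k}
\end{equation}
except with probability $b(18k/p)^pe^{-t}$.

Apply (\ref{eq:half}) for every $j\ge0$ with $k=2^js$ and $t=t_j$, where
\[
t_0=p\ln\frac{18s}p+\ln\frac{2b}\beta,\qquad t_j=t_0+j(p+1)\ln2.
\]
The $j$-th failure probability is at most $2^{-j-1}\beta$, and $t_j\le(1+j)t_0$. With probability at least $1-\beta$,
\[
\sqrt{\gamma_s}\ge\sqrt\varepsilon-\sqrt{\frac{2t_0}s}\sum_{j\ge0}\sqrt{\frac{1+j}{2^j}}\ge\sqrt\varepsilon-7\sqrt{\frac{2t_0}s}.
\]
Thus $\gamma_s\ge\varepsilon/4$ as soon as $s\ge392\,t_0/\varepsilon$. By (\ref{eq:log}) with $v=18s/p$ and $a=\varepsilon/(18\cdot784)$, this follows from (\ref{eq:s}) when $c$ is large enough.
\end{proof}

Taking for $\nu$ a maximizer in (\ref{eq:rho}), and $\beta=1/2$, gives the bound announced in (\ref{eq:main}).

\begin{corollary}\label{cor:size}
If $b$ is a Betti bound, then
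\[
\rho^{-1}\le k^*\le\cO\big(\rho^{-1}(p\ln(2/\rho)+\ln b)\big).
\]
In the convex case the same holds with $\ln\etao$ in place of $\ln b$.
\end{corollary}

\subsection{Convergence and Complexity}

We return to the convex case and write $\Lambda\triangleq p\ln(2/\rho)+\ln\etao$. Recall that $1/\rho\le k^*$.

\begin{theorem}\label{th:alg}
Algorithm~\ref{alg} stops almost surely, and every point of $\Theta$ is within distance $\lambda$ of a set of the returned list. With probability at least $1-2^{-u}$, the list has length $\cO(\Lambda/\rho)$ and the number of MINLP solves is $\cO((m+u)\Lambda/\rho^2)$.
\end{theorem}
\begin{proof}
The distance claim is Lemma~\ref{lem:cand}. Fix a guess $K\ge1/\rho$ and let $Z_t=|\mathcal S_t|$, so that $Z_0=2^m$. Condition on the history before round $t$. Let $\nu_t$ be the distribution of one draw, and let $s=s(K)$.

We first use a sample compression argument \cite{FW}. A candidate is specified by a face and by at most $p+1$ positions in the list. There are at most $\etao(2es/(p+1))^{p+1}$ such choices. Each candidate $\theta$ is independent of the draws in the other positions. If $\nu_t[\theta]>1/(32K)$, those draws all miss it with probability at most $\exp(-(s-p-1)/(32K))$. By (\ref{eq:sK}), except with probability $1/(4K)$, every missed candidate satisfies $\nu_t[\theta]\le1/(32K)$.

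If the round does not stop, then $Z_{t+1}=(1+w)Z_t$, where $w\le1$ is the fraction of pairs $(\delta,z)\in\mathcal S_t$ with $\theta_{t+1}\in\cC_\delta$. Lemma~\ref{lem:hash} gives $w\le8\nu_t[\theta_{t+1}]$. If the round stops, set $Z_{t+1}$ and all later values to zero. The conditional expectation of $Z_{t+1}$ is then at most $(1+1/(2K))Z_t$. For $T=4K(m+u)$ we obtain
\[
\mathbb E\,Z_T\le2^me^{2(m+u)}.
\]
If none of the $T$ rounds stops, apply (\ref{eq:rho}) to the empirical distribution of $\theta_1,\dots,\theta_T$. Some commutation is feasible at $\rho T\ge4(m+u)$ or more of these parameters, so $Z_T\ge16^{m+u}$. By Markov's inequality this has probability at most $2^m(e^2/16)^{m+u}\le2^{-u}$.

Every guess $K\ge1/\rho$ thus succeeds with probability at least $1-2^{-u}$, and the first such guess is below $2/\rho$. Summing $4K(m+u)s(K)$ over the guesses up to that one gives the number of solves.
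\end{proof}

None of these bounds depends on $\lambda$. Since there are finitely many sets and they are closed, the output is an exact library for all sufficiently small $\lambda$. Its length then exceeds $k^*$ by a factor of at most $\cO(p\ln(2k^*)+\ln\etao)$, with the probability stated above.

Theorem~\ref{th:alg} counts solver calls and is not a polynomial bound on running time. Each problem (\ref{eq:S}) holds up to $\cO((m+u)/\rho)$ copies of the constraints and as many extra binary variables. Each round also solves up to $(s+1)\etao(2es/(p+1))^{p+1}$ convex programs. This last number is exponential in $p$, but it involves neither $2^m$ nor the overlap.

\section{Illustrative Example}\label{sec:ex}

This section shows that the factor $p\log(1/\rho)$ cannot be reduced, even for linear constraints on a simplex. Because $h$ may depend arbitrarily on $\delta$, any finite family of polyhedra, intersected with $\Theta$, can serve as the feasible sets.

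\subsection{Problem Instance Generation}

\begin{lemma}\label{lem:embed}
Let $p\ge2$ and $d=\lfloor p/2\rfloor$. Let $w\ge\max\{4,d\}$ be an integer and put $q=4w^2$. Consider a set cover instance with between $1$ and $w^d$ elements, with optimum $\tau$ and fractional optimum $\tau_{\mathrm f}$. There is a cover of a simplex in $\reals^p$ by polyhedra for which
\[
q^2\tau\le k^*\le q^2(\tau+1),\qquad q^2\le1/\rho\le q^2(\tau_{\mathrm f}+1).
\]
Any library of length $k$ yields a set cover of size at most $k/q^2$. For fixed $p$, both constructions take polynomial time.
\end{lemma}
\begin{proof}
We work in $\reals^{2d}$. If $p$ is odd, the last coordinate is left unconstrained. Let $\Pi$ be the polygon with vertices $(j,j^2)$, $j\in0:w-1$, and let $\gamma=1/(8w^3)$. The \emph{clusters} are the $q^2$ disjoint polytopes
\[
(z+\gamma\Pi)\times(\gamma\Pi)^{d-1},\qquad z\in(1:q)^2.
\]
Take for $\Theta$ a simplex that contains them all.

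We first cover the complement of the interiors of the clusters by few \emph{filler} sets. The $w$ edges of $\Pi$ have integer normals of $1$-norm at most $2w$. Let $a$ range over these normals and the two coordinate vectors. Let $\mathcal I_a\subset[-\frac14,\frac14]$ be the interior of the interval $a^{\mathsf T}(\gamma\Pi)$. The integers $a^{\mathsf T}z$ take at most $2wq$ values. The complement of $\bigcup_z(a^{\mathsf T}z+\mathcal I_a)$ therefore consists of at most $2wq+1$ closed intervals, two of them unbounded. Their preimages under $v\mapsto a^{\mathsf T}v$, where $v$ is the first pair of coordinates, are fillers.

Suppose that $v$ is in none of these fillers. The coordinate vectors force $v=z+v'$ with $z\in(1:q)^2$ and $v'\in[0,\gamma w^2]^2$. Then $|a^{\mathsf T}v'|\le\frac14$, so $a^{\mathsf T}v'\in\mathcal I_a$ for every $a$, which means $v'\in\inte(\gamma\Pi)$. Conversely, every such point $z+v'$ avoids these fillers. For each of the other $d-1$ coordinate pairs, add the $w$ closed outer halfspaces of $\gamma\Pi$. The fillers now cover exactly the complement of the interiors of the clusters. Their number is at most
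\[
(w+2)(2wq+1)+(d-1)w\le q^2.
\]

Next, identify the elements of the set cover instance with distinct vertices of $\Pi^d$. For the vertex with indices $j_1,\dots,j_d$, the affine function
\[
\xi\mapsto\sum_{i=1}^d(\xi_{2i}-2j_i\xi_{2i-1}+j_i^2)
\]
vanishes at that vertex and is at least $1$ at every other vertex. The \emph{cap} of the element is the part of $\Pi^d$ where this function is below $\frac12$. Any convex combination of vertices that lies in the cap puts weight above $\frac12$ on its vertex, so the caps are disjoint. Each cap contains interior points of $\Pi^d$.

For each set of the instance, remove from $\Pi^d$ the caps of all elements that the set does not contain. Place a copy of the resulting polytope in every cluster. These copies and the fillers are the feasible sets. A point interior to a cluster lies in no filler and in no copy from another cluster. If it is in the cap of an element, it lies in exactly the copies of the sets containing that element. If it is in no cap, it lies in all copies in its cluster.

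A library must therefore contain a set cover in each cluster, and such covers together with the fillers form a library. The same holds for fractional covers, and $\tau_{\mathrm f}\ge1$. All claims follow.
\end{proof}

\subsection{Lower Bounds}

We use the theorem of Dinur and Steurer \cite{DS}: for every $\alpha>0$, it is NP-hard to approximate set cover on $N$ elements within a factor $(1-\alpha)\ln N$.

\begin{theorem}\label{th:lower}
Fix $p\ge2$ and consider covers of a simplex in $\reals^p$ by explicitly listed rational polyhedra.
\begin{enumerate}
\item There are instances with arbitrarily small $\rho$ and $k^*\ge\frac p{63}\rho^{-1}\log_2\rho^{-1}$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a library of length at most $(1+\frac p{63}\ln k^*)k^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $w$ be a large power of two and put $l=d\log_2w$. We use the classical instance whose elements are the nonzero vectors $v\in\binary^l$ and whose sets are $\{v:a^{\mathsf T}v\text{ is odd}\}$ for $a\in\binary^l$. Each element is in half of the sets, so $\tau_{\mathrm f}\le2$. The vectors $a$ of a cover must span $\binary^l$ modulo two, so $\tau\ge l$. Lemma~\ref{lem:embed} gives $k^*\ge q^2d\log_2w$ and $q^2\le1/\rho\le3q^2=48w^4\le w^7$. The claim follows from $d\ge p/3$.

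2) Given a set cover instance with $N$ elements, $N$ large, take $w=\lceil N^{1/d}\rceil$. If $\tau\ge w$, the greedy algorithm has ratio at most
\[
\ln(N/\tau)+2\le(1-1/d)\ln N+2.
\]
If $\tau<w$, Lemma~\ref{lem:embed} gives $k^*\le16w^5$ and $k^*\le2q^2\tau$. The supposed algorithm then yields a set cover with ratio at most
\[
2+\tfrac{2p}{63}\ln(16w^5)\le\tfrac{30}{63}\ln N+\cO(p).
\]
The better of the two covers has ratio at most $(1-1/(2d))\ln N$ for large $N$. By \cite{DS}, this implies $\mathrm P=\mathrm{NP}$.
\end{proof}

Some dependence on $\Theta$ is also necessary. Take $p=2$ and $\Theta=\Pi$, so that $\etao=w-2$, and use only the truncated polygons from the instance in part~1. Then $\rho\ge\frac12$, while $k^*\ge\log_2w$. Thus the term $\ln\etao$ cannot be dropped from Corollary~\ref{cor:size}.

\section{Future Work}\label{sec:fut}

Theorem~\ref{th:net} applies to nonconvex constraints, but Algorithm~\ref{alg} relies on convexity to select a missed parameter of small weight. A selection rule that uses only a Betti bound would extend the algorithm to nonlinear hybrid MPC. It would also be useful to find the missed candidate without enumerating all candidates. Finally, $\rho$ can be as small as $2^{-m}$, in which case no short library exists. Bounding $\rho$ in terms of the prediction horizon for specific classes of systems is therefore of practical interest. The algorithm has not yet been tested numerically.

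\section{Conclusion}\label{sec:con}

For convex constraints on a simplex, the number of integer solutions that a hybrid MPC law must store equals the inverse redundancy up to a factor $\cO(p\log(2/\rho))$, and this factor is optimal. It does not depend on the overlap or on the complexity of the constraints. The underlying reason is a polynomial bound on the number of minimal patterns, which holds for arbitrary closed sets with a Betti bound. In the convex case, a library of this size can be computed with a number of mixed-integer solves that is polynomial in $p$, $m$ and $k^*$.

\begin{thebibliography}{99}\footnotesize
\bibitem{BM} A. Bemporad and M. Morari, ``Control of systems integrating logic, dynamics, and constraints,'' \emph{Automatica}, vol.~35, 1999.
\bibitem{MACB} D. Malyuta, B. A\c{c}{\i}kme\c{s}e, M. Cacan, and D. S. Bayard, ``Partition-based feasible integer solution pre-computation for hybrid model predictive control,'' in \emph{European Control Conference}, 2019. arXiv:1902.10989.
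\bibitem{MA} D. Malyuta and B. A\c{c}{\i}kme\c{s}e, ``Approximate multiparametric mixed-integer convex programming,'' arXiv:1902.10994, 2019.
\bibitem{BS} D. Bertsimas and B. Stellato, ``Online mixed-integer optimization in milliseconds,'' \emph{INFORMS J. Comput.}, vol.~34, 2022.
\bibitem{ZM} J.-J. Zhu and G. Martius, ``Fast non-parametric learning to accelerate mixed-integer programming for online hybrid model predictive control,'' arXiv:1911.09214, 2019.
\bibitem{BC} D. Bertsimas and C. Caramanis, ``Finite adaptability in multistage linear optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.
\bibitem{KMM} S. Kedad-Sidhoum, A. Medvedev, and F. Meunier, ``Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability,'' arXiv:2305.05399, 2023.
\bibitem{Lov} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.
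\bibitem{HW} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, 1987.
\bibitem{KPW} J. Koml\'os, J. Pach, and G. Woeginger, ``Almost tight bounds for $\varepsilon$-nets,'' \emph{Discrete Comput. Geom.}, vol.~7, 1992.
\bibitem{CV} K. L. Clarkson and K. Varadarajan, ``Improved approximation algorithms for geometric set cover,'' \emph{Discrete Comput. Geom.}, vol.~37, 2007.
\bibitem{Kov} M. D. Kovalev, ``A property of convex sets and its application,'' \emph{Mat. Zametki}, vol.~44, 1988.
\bibitem{Basu} S. Basu, ``Different bounds on the different Betti numbers of semi-algebraic sets,'' \emph{Discrete Comput. Geom.}, vol.~30, 2003.
\bibitem{AKMM} N. Alon, G. Kalai, J. Matou\v{s}ek, and R. Meshulam, ``Transversal numbers for hypergraphs arising in geometry,'' \emph{Adv. Appl. Math.}, vol.~29, 2002.
\bibitem{GPPTW} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner, ``Bounding Helly numbers via Betti numbers,'' in \emph{A Journey Through Discrete Mathematics}, Springer, 2017.
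\bibitem{KM} G. Kalai and R. Meshulam, ``Intersections of Leray complexes and regularity of monomial ideals,'' \emph{J. Combin. Theory Ser. A}, vol.~113, 2006.
\bibitem{Hof} A. J. Hoffman, ``On the covering of polyhedra by polyhedra,'' \emph{Proc. Amer. Math. Soc.}, vol.~23, 1969.
\bibitem{Cla} K. L. Clarkson, ``Algorithms for polytope covering and approximation,'' in \emph{Workshop on Algorithms and Data Structures}, 1993.
\bibitem{BG} H. Br\"onnimann and M. T. Goodrich, ``Almost optimal set covers in finite VC-dimension,'' \emph{Discrete Comput. Geom.}, vol.~14, 1995.
\bibitem{HJ} R. J. Hillestad and S. E. Jacobsen, ``Reverse convex programming,'' \emph{Appl. Math. Optim.}, vol.~6, 1980.
\bibitem{BCGKT} N. H. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon, ``Oracles and queries that are sufficient for exact learning,'' \emph{J. Comput. System Sci.}, vol.~52, 1996.
\bibitem{BCFM} A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher, ``Min-wise independent permutations,'' \emph{J. Comput. System Sci.}, vol.~60, 2000.
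\bibitem{Eis} D. Eisenbud, \emph{The Geometry of Syzygies}. Springer, 2005.
\bibitem{BayM} D. Bayer and D. Mumford, ``What can be computed in algebraic geometry?'' in \emph{Computational Algebraic Geometry and Commutative Algebra}, Cambridge Univ. Press, 1993.
\bibitem{MVY} C. Miyazaki, W. Vogel, and K. Yanagawa, ``Associated primes and arithmetic degrees,'' \emph{J. Algebra}, vol.~192, 1997.
\bibitem{Hat} A. Hatcher, \emph{Algebraic Topology}. Cambridge Univ. Press, 2002.
\bibitem{MWW} J. Matou\v{s}ek, E. Welzl, and L. Wernisch, ``Discrepancy and approximations for bounded VC-dimension,'' \emph{Combinatorica}, vol.~13, 1993.
\bibitem{JLR} S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs}. Wiley, 2000.
\bibitem{FW} S. Floyd and M. Warmuth, ``Sample compression, learnability, and the Vapnik--Chervonenkis dimension,'' \emph{Machine Learning}, vol.~21, 1995.
\bibitem{DS} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{ACM Symposium on Theory of Computing}, 2014.
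\end{thebibliography}

\end{document}
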